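\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mF{{\mathbb F}}
\def\mM{{\mathbb M}}
\def\mV{{\mathbb V}}
\def\sF{{\mathscr F}}
\def\sH{{\mathscr H}}
\allowdisplaybreaks

\title{{\bf Well-posedness of extended MF-AFBSDDEswCN\\ by a single contraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of H.~Wu on extended mean-field anticipated forward-backward stochastic delayed differential equations with common noise (extended MF-AFBSDDEswCN). The theorem concerns Lipschitz coefficients under nonlinear domination-monotonicity conditions. It gives a unique solution on any finite horizon, provided that the Lipschitz constants in the mean-field, delayed and anticipated arguments, and in the cross couplings of the initial and terminal conditions, are small enough. The original proof uses the method of continuation. We show instead that an explicit invertible combination of the residuals of the forward and backward equations is a strongly monotone Lipschitz operator on a Hilbert space. One application of Banach's fixed point theorem then gives existence and uniqueness. Under the same assumptions we obtain a stability estimate and a geometrically convergent iteration.
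\end{abstract}

\noindent{\bf Keywords:} Forward-backward equations; Anticipated; Delayed; Common noise; Domination-monotonicity conditions; Strongly monotone operator.

\section{Introduction}

Fix a horizon $T>0$ and a delay $\theta>0$. Let $(\Omega,\sF,\mathbb P)$ be a complete probability space with two independent $d$-dimensional Brownian motions, the common noise $B^0$ and the idiosyncratic noise $B^1$. We write $\mF=(\sF_t)$ for the augmented filtration of $B:=(B^0,B^1)$ and $(\sF^0_t)$ for that of $B^0$. Conditional expectations are denoted by $\mE^{\sF_t}$ and $\mE^{\sF^0_t}$.

Delayed forward equations are dual to anticipated backward equations \cite{PY}, and large populations exposed to a common noise lead to coefficients that depend on conditional means \cite{CD}. When such models are controlled, the optimality conditions form a fully coupled forward-backward system (FBSDE) with all of these features.

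Under monotonicity conditions, the usual tool for solving an FBSDE on an arbitrary horizon is the method of continuation of Hu and Peng \cite{HP}, Yong \cite{Yong} and Peng and Wu \cite{PW}. Domination-monotonicity conditions were developed by Yu \cite{Yu}, and by Tian and Yu \cite{TY} for mean-field systems. Their nonlinear form is due to Liu, Niu, Wang and Yu \cite{LNWY}. The recent extensions by Wu \cite{Wu0,Wu} and by Chen and Shi \cite{CS} are again proved by continuation.

In this article we consider the system of \cite{Wu}. Its unknowns are $W_i=(x_i,y_i,z_i)$, $i=1,2$, with values in $\mR^n\times\mR^n\times\mR^{n\times2d}$. Put $x=(x_1,x_2)$ and $y=(y_1,y_2)$, and collect the nonlocal arguments in
\begin{equation}\label{N}
N(t):=\big(\mE[x(t)],\ \mE[y(t)],\ \mE^{\sF^0_t}[x(t)],\ \mE^{\sF^0_t}[y(t)],\ x(t-\theta),\ \mE^{\sF_t}[y(t+\theta)]\big).
\end{equation}
The system reads, for $i=1,2$,
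\begin{equation}\tag{$\pi$}\label{pi}
\begin{cases}
\dif x_i(t)=b_i(t,N(t),W_i(t))\dif t+\sigma_i(t,N(t),W_i(t))\dif B(t),\quad t\in[0,T],\\
\dif y_i(t)=f_i(t,N(t),W_i(t))\dif t+z_i(t)\dif B(t),\quad t\in[0,T],\\
x_i(0)=\Psi_i(y(0)),\qquad y_i(T)=\Phi_i(x(T)),\\
x_i(t)=\ddot\Psi_i(t,\mE[y(t+\theta)]),\ t\in[-\theta,0),\qquad y_i(t)=\eta_i(t),\ t\in(T,T+\theta].
\end{cases}
\end{equation}
The main theorem of \cite{Wu}, Theorem 4.3 there, states that \eqref{pi} is uniquely solvable under Lipschitz and domination-monotonicity conditions, when the dependence on $N$ and the cross couplings in $\Psi$ and $\Phi$ are weak enough. We give a direct proof of it.

Our argument differs from the earlier ones in three ways. Firstly, there is no continuation. The proof in \cite{Wu} establishes a priori and stability estimates, builds a decoupled reference system, and joins it to \eqref{pi} by a family of systems that must all satisfy the assumptions. It then moves along this family by a sequence of contractions, each evaluation of which solves a forward-backward system. We use one contraction, given by a formula. Secondly, we use no solvability theorem for nonlinear SDEs, BSDEs or FBSDEs. One could freeze the weak couplings and appeal to \cite{LNWY}, but this would only move the work into the cited theorem. Thirdly, the Hilbert space formulations closest to ours concern narrower classes of systems. Meynard \cite{Mey} describes the equilibria of mean field games of controls as zeros of a strongly monotone operator on a space of drifts, and develops extragradient schemes for monotone FBSDEs with a constant diffusion coefficient. Keyworth \cite{Key} works on such a space with a forward equation that has no diffusion term, and obtains existence by continuation. In \eqref{pi} the diffusion depends on $(x,y,z)$, and the natural operator may be degenerate. The new step is to make it strongly monotone by mixing its two components with exponential weights.

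The ingredients have known sources. Describing an It\^o process by its initial value, drift and diffusion, with a backward equation as the adjoint, goes back to Bismut \cite{Bis}. Exponential weights are standard for BSDEs \cite{EPQ}. Gaining coercivity through an invertible change of test function is the idea of $T$-coercivity \cite{BC}, and our weighted terms play a role similar to that of Yong's bridges \cite{Yong}. The final contraction is Zarantonello's \cite{Zar}.

The contributions are the following.
\begin{itemize}
\item Theorem \ref{main} proves the theorem of \cite{Wu} from It\^o's formula, martingale representation and Banach's theorem. As in \cite{Wu}, a coupling constant $\varepsilon$ must be small. Our threshold depends only on $T$ and on the other Lipschitz, domination and monotonicity constants.
\item The monotonicity of the drift and diffusion coefficients is needed only in integrated form, and several other hypotheses of \cite{Wu} are not needed (Remarks \ref{r1} and \ref{r2}).
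\item Under the same assumptions, the stability estimate follows from the inequality that gives existence (Theorem \ref{stab}).
\end{itemize}
The two optimal control problems studied in \cite{Wu} are not treated here.

\section{Notations}

We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tuples of these. Put $\aleph_i:=(f_i,b_i,\sigma_i)$. A symbol without the index $i$ denotes the pair, so that $W=(x,y,z)$, $\aleph=(f,b,\sigma)$ and
$$\langle\aleph,W\rangle=\langle f,x\rangle+\langle b,y\rangle+\langle\sigma,z\rangle .$$
The following spaces are used, with the dimensions understood.
\begin{itemize}
\item[1)] $L^2_{\sF_T}$ consists of the square integrable $\sF_T$-measurable random vectors.
\item[2)] $L^2_\mF$ consists of the progressively measurable $\varphi$ with $\mE\int_0^T|\varphi|^2\dif t<\infty$.
\item[3)] $\mM$ consists of those $W\in L^2_\mF$ for which $x,y$ are continuous on $[0,T]$ and
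$$\|W\|_\mM^2:=\mE\Big[\sup_{[0,T]}|x|^2+\sup_{[0,T]}|y|^2+\int_0^T|z|^2\dif t\Big]<\infty .$$
Solutions of \eqref{pi} are sought in $\mM$, as in \cite{Wu}.
\item[4)] $\mV:=\mR^{2n}\times L^2_\mF\times L^2_\mF$ is the Hilbert space of triples $v=(v_0,v_1,v_2)$, with $v_1$ valued in $\mR^{2n}$, $v_2$ valued in $\mR^{2n\times2d}$, and
$$\|v\|^2:=|v_0|^2+\mE\int_0^T(|v_1|^2+|v_2|^2)\dif t .$$
The product $\mV\times\mV$ has the product inner product.
\end{itemize}
For any $W\in L^2_\mF$ we extend $x$ and $y$ beyond $[0,T]$ by the last line of \eqref{pi} and define $N$ by \eqref{N}, taking progressively measurable versions. Let $N^0$ be the process so obtained from $W=0$. We write $N^{(i)}$ for the three entries of $N$ that stand for $\mE[y_i(t)]$, $\mE^{\sF^0_t}[y_i(t)]$ and $\mE^{\sF_t}[y_i(t+\theta)]$.

For two arguments $a$ and $\bar a$, put $\Delta a:=a-\bar a$ and $\Delta\varphi:=\varphi(a)-\varphi(\bar a)$. If $a=(a_1,a_2)$, the partial differences are
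$$\Delta_1\varphi:=\varphi(a_1,a_2)-\varphi(\bar a_1,a_2),\qquad \Delta_2\varphi:=\varphi(a_1,a_2)-\varphi(a_1,\bar a_2).$$

\section{Assumptions}

Let $L\ge1$, $\mu>0$ and $\varepsilon\in[0,1]$. The pointwise conditions below are required for $i=1,2$, for almost all $(\omega,t)$ and for all values of the arguments.

\medskip\noindent{\bf Assumption 1:}
\begin{itemize}
\item[(i)] The maps $\Psi,\ddot\Psi$ are deterministic and Borel, and $\eta\in L^2(T,T+\theta;\mR^{2n})$. The map $\Phi$ is $\sF_T\otimes$Borel measurable and $\aleph$ is progressive$\,\otimes\,$Borel measurable. Moreover, $\Phi(0)\in L^2_{\sF_T}$ and $\aleph(\cdot,N^0(\cdot),0)\in L^2_\mF$.
\item[(ii)] (Lipschitz conditions)
\begin{align*}
|\Delta\aleph_i|&\le L|\Delta W_i|+\varepsilon|\Delta N|,&|\Delta\ddot\Psi|&\le L|\Delta y|,\\
|\Delta\Psi_i|&\le L|\Delta y_i|+\varepsilon|\Delta y_{3-i}|,&|\Delta\Phi_i|&\le L|\Delta x_i|+\varepsilon|\Delta x_{3-i}|.
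\end{align*}
\item[(iii)] There are vector-valued functions $\bar h_i(y)$ and $h_i(t,N^{(i)},y_i,z_i)$, measurable in the same sense as $\Psi$ and $\aleph$ respectively, with the following properties.
\begin{itemize}
\item[1)] (Domination conditions) $|\Delta_i\Psi_i|\le L|\Delta_i\bar h_i|$. Also $|\Delta(b_i,\sigma_i)|\le L|\Delta h_i|$ whenever the two arguments differ only in $(N^{(i)},y_i,z_i)$.
\item[2)] (Monotonicity conditions)
$$\langle\Delta_i\Psi_i,\Delta y_i\rangle\le-\mu|\Delta_i\bar h_i|^2,\qquad
\langle\Delta_1\Phi_1,\Delta x_1\rangle+\langle\Delta_2\Phi_2,\Delta x_2\rangle\ge0,$$
and, along any two processes $W,\bar W\in L^2_\mF$ with their arguments $N,\bar N$,
\begin{equation}\label{mon}
\mE\int_0^T\langle\Delta\aleph,\Delta W\rangle\dif t\le-\mu\,\mE\int_0^T|\Delta h|^2\dif t .
\end{equation}
\end{itemize}
\end{itemize}

\begin{rem}\label{r1}
Assumption 1 of \cite{Wu} implies ours. In the notation of that paper, take
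$$\mu=L_3,\qquad L=1+4\max\{L_b,L_\sigma,L_f,L_\Phi,L_\Psi,L_{\ddot\Psi},L_2\},$$
and let $\varepsilon$ be $7$ times the larger of its two small constants. The numerical factors only convert sums of norms into Euclidean norms. Take
$$\bar h_i(y)=\Big(\bar\chi_{i1}\Big(\frac{\sH^\top(y_i-\tau y_{3-i})}{1-\tau^2}\Big),\ \bar\chi_{i2}\Big(\frac{\sH^\top(y_{3-i}-\tau y_i)}{1-\tau^2}\Big)\Big),$$
and let $h_i$ be the adjoint function $\chi_i$ composed with the linear expression in $(N^{(i)},y_i,z_i)$ at which it is evaluated in \cite{Wu}. The bound on $|\aleph(t,N,0)|$ assumed there, uniformly in $N$, gives the last condition in (i). Inequality \eqref{mon} is the integral of the pointwise condition
\begin{equation}\label{pt}
\langle\Delta\aleph,\Delta W\rangle\le-\mu|\Delta h|^2\quad\text{for all }(N,W),(\bar N,\bar W),
\end{equation}
assumed there. The remaining conditions are the same. We do not use the conditions that \cite{Wu} imposes on the adjoint functions themselves, the domination of $\ddot\Psi$, the bounds on $\Psi_1(0,\cdot)$ and $\Psi_2(\cdot,0)$, or the smallness of $\tau$.

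We read the evident misprints of \cite{Wu} as its own proof does. They are some indices in the Lipschitz conditions, a $\bar\chi_{11}$ in place of $\bar\chi_{21}$ in the domination of $\Psi_2$, and missing squares in \eqref{pt}. The version without squares is covered as well. Taking $W=\bar W$ in it shows that $h$ does not depend on $N$. Taking $N=\bar N$ then gives $\mu|\Delta h|\le L|\Delta W|^2$, so $\Delta h=0$ and \eqref{pt} holds.
\end{rem}

\begin{rem}\label{r2}
The integrated form matters. In \eqref{pt}, put $\bar W=W+sw$, divide by $s$ and let $s\downarrow0$. Since $w$ is arbitrary, $\aleph$ cannot depend on $N$ at all. Condition \eqref{mon} does allow such dependence. For example, let $\Psi=\Phi=0$, $\sigma=0$, $\ddot\Psi(t,y)=-y$, $h=y$ and
$$b=-y+\varepsilon x(t-\theta),\qquad f=-\varepsilon\mE^{\sF_t}[y(t+\theta)].$$
Then the left side of \eqref{mon} equals $-\mE\int_0^T|\Delta y|^2\dif t-\varepsilon\int_0^{\theta\wedge T}|\mE[\Delta y]|^2\dif t$, and Assumption 1 holds with $L=\mu=1$.
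\end{rem}

From now on $C$ denotes a constant that depends only on $T$ and $L$ and may change from line to line.

\section{Well-posedness of extended MF-AFBSDDEswCN}

We write System \eqref{pi} as two equations in $\mV$, estimate them, and combine them into one strongly monotone equation. Assumption 1 is in force throughout.

\subsection{Prior estimates}

Fix $\beta:=1+6L^2$. For $v\in\mV$ put $e^{\pm\beta t}v:=(v_0,e^{\pm\beta t}v_1,e^{\pm\beta t}v_2)$ and $\langle v,w\rangle_\pm:=\langle e^{\pm\beta t}v,w\rangle$. The corresponding norms satisfy
$$e^{-\beta T}\|v\|^2\le\|v\|_-^2\le\|v\|^2\le\|v\|_+^2\le e^{\beta T}\|v\|^2 .$$
Each $v\in\mV$ defines the It\^o process
$$x^v(t):=v_0+\int_0^tv_1\dif s+\int_0^tv_2\dif B,$$
and $\mE\sup_{[0,T]}|x^v|^2\le C\|v\|^2$ by Doob's inequality. Given $\zeta\in L^2_{\sF_T}$ and $\varphi\in L^2_\mF$, the martingale representation theorem gives a unique $Y_0\in\mR^{2n}$ and a unique $Z\in L^2_\mF$ with $\zeta-\int_0^T\varphi\,\dif t=Y_0+\int_0^TZ\dif B$. Thus $Y:=x^{(Y_0,\varphi,Z)}$ and $Z$ form the unique square integrable solution of
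$$\dif Y=\varphi\,\dif t+Z\dif B,\qquad Y(T)=\zeta .$$
We define the linear map $\Lambda(\zeta,\varphi):=(Y_0,Y,Z)\in\mV$.

\begin{lem}\label{lin}
For all $v\in\mV$, $\zeta\in L^2_{\sF_T}$ and $\varphi\in L^2_\mF$,
\begin{gather}
e^{-\beta T}\mE|x^v(T)|^2+6L^2\,\mE\int_0^Te^{-\beta t}|x^v|^2\dif t\le\|v\|_-^2,\label{fw}\\
\langle\Lambda(\zeta,\varphi),v\rangle=\mE\langle\zeta,x^v(T)\rangle-\mE\int_0^T\langle\varphi,x^v\rangle\dif t,\label{du}\\
\|\Lambda(\zeta,\varphi)\|_+^2\le e^{\beta T}\mE|\zeta|^2+\frac1{6L^2}\,\mE\int_0^Te^{\beta t}|\varphi|^2\dif t.\label{bw}
\end{gather}
\end{lem}

\begin{proof}
For \eqref{fw}, apply It\^o's formula to $e^{-\beta t}|x^v|^2$ and use $2\langle x^v,v_1\rangle\le|x^v|^2+|v_1|^2$. For \eqref{du}, apply it to $\langle x^v,Y\rangle$. The stochastic integrals have mean zero because $x^v$ and $Y$ have square integrable suprema. Finally, let $w=\Lambda(\zeta,\varphi)$ and take $v=e^{\beta t}w$ in \eqref{du}. The left side is $\|w\|_+^2$. By the Cauchy--Schwarz inequality and \eqref{fw}, the right side is at most $\|v\|_-=\|w\|_+$ times the square root of the right side of \eqref{bw}.
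\end{proof}

Our unknown is a pair $u=(v,p)\in\mV\times\mV$, where $p=(y_0,y,z)$. No relation between $y_0$, $y$ and $z$ is imposed. To $u$ we attach $W:=(x^v,y,z)$ and its argument $N$, and we set
$$G(u):=\big(\Psi(y_0),\,b(\cdot,N,W),\,\sigma(\cdot,N,W)\big),\qquad
Q(u):=\Lambda\big(\Phi(x^v(T)),\,f(\cdot,N,W)\big).$$
For any two processes in $L^2_\mF$, Jensen's inequality and a shift in time give
\begin{equation}\label{dN}
\mE\int_0^T|\Delta N|^2\dif t\le(3+L^2)\,\mE\int_0^T|\Delta W|^2\dif t .
\end{equation}
Here we used that $\Delta y=0$ after $T$, and that $|\Delta x(t-\theta)|\le L|\mE[\Delta y(t)]|$ for $t<\theta$. Together with \eqref{fw}, this yields
\begin{equation}\label{crude}
|\Delta y_0|^2+\mE|\Delta x(T)|^2+\mE\int_0^T(|\Delta W|^2+|\Delta N|^2)\dif t\le C\|\Delta u\|^2
\end{equation}
for any $u,\bar u\in\mV\times\mV$. By (i), (ii) and \eqref{bw}, the maps $G$ and $Q$ therefore take values in $\mV$ and are Lipschitz with a constant $C$.

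\begin{lem}\label{est}
There is a constant $C_1\ge1$, depending only on $T$ and $L$, with the following property. For $u,\bar u\in\mV\times\mV$ put
$$R^2:=|\Delta_1\bar h_1|^2+|\Delta_2\bar h_2|^2+\mE\int_0^T|\Delta h|^2\dif t,$$
where the partial differences are taken between $y_0$ and $\bar y_0$. Then
\begin{align}
\langle\Delta Q,\Delta v\rangle-\langle\Delta G,\Delta p\rangle&\ge\mu R^2-C_1\varepsilon\|\Delta u\|^2,\label{a}\\
\|\Delta G\|_-^2&\le\tfrac12\|\Delta v\|_-^2+3L^2R^2+C_1\varepsilon\|\Delta u\|^2,\label{b}\\
\|\Delta Q\|_+^2&\le\tfrac12\|\Delta p\|_+^2+C_1\|\Delta v\|_-^2+C_1\varepsilon\|\Delta u\|^2.\label{c}
\end{align}
\end{lem}

\begin{proof}
Note that $R<\infty$ by \eqref{mon}. Every term containing $\varepsilon$ below is bounded by $C\varepsilon\|\Delta u\|^2$, by \eqref{crude} and $\varepsilon\le1$.

By \eqref{du}, the left side of \eqref{a} equals
$$\mE\langle\Delta\Phi,\Delta x(T)\rangle-\langle\Delta\Psi,\Delta y_0\rangle-\mE\int_0^T\langle\Delta\aleph,\Delta W\rangle\dif t .$$
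By (ii), replacing each $\Delta\Phi_i$ by $\Delta_i\Phi_i$ and each $\Delta\Psi_i$ by $\Delta_i\Psi_i$ changes this by at most $\varepsilon(\mE|\Delta x(T)|^2+|\Delta y_0|^2)$. After the replacement it is at least $\mu R^2$ by the monotonicity conditions. This proves \eqref{a}.

For \eqref{b}, first change the variables that appear in the domination conditions, and then change the others using (ii). This gives
$$|\Delta\Psi_i|\le L|\Delta_i\bar h_i|+\varepsilon|\Delta y_0|,\qquad
|\Delta(b_i,\sigma_i)|\le L|\Delta h_i|+L|\Delta x_i|+\varepsilon|\Delta N| .$$
Squaring, summing over $i$ and using $e^{-\beta t}\le1$, we get
$$\|\Delta G\|_-^2\le3L^2R^2+3L^2\,\mE\int_0^Te^{-\beta t}|\Delta x|^2\dif t+C\varepsilon\|\Delta u\|^2 .$$
The middle term is at most $\frac12\|\Delta v\|_-^2$ by \eqref{fw}.

For \eqref{c}, condition (ii) gives $|\Delta\Phi|\le2L|\Delta x(T)|$ and $|\Delta f|^2\le2L^2|\Delta W|^2+4\varepsilon^2|\Delta N|^2$. Hence, by \eqref{bw},
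$$\|\Delta Q\|_+^2\le C\,\mE|\Delta x(T)|^2+\frac13\,\mE\int_0^Te^{\beta t}\big(|\Delta x|^2+|\Delta y|^2+|\Delta z|^2\big)\dif t+C\varepsilon\|\Delta u\|^2 .$$
The terms in $\Delta x$ are at most $C\|\Delta v\|_-^2$ by \eqref{fw}, and those in $\Delta y,\Delta z$ are at most $\frac13\|\Delta p\|_+^2$.
\end{proof}

\subsection{Method of contraction}

We shall see that System \eqref{pi} amounts to $v=G(u)$ and $p=Q(u)$. By \eqref{a}, the residual $(Q(u)-p,\,v-G(u))$ is monotone up to a small error, but that inequality controls only $R$. To control all of $\Delta u$, we add to each component a small weighted multiple of the other. Put
\begin{equation}\label{const}
\delta:=\min\Big\{\frac{\mu}{2L^2},\frac1{4C_1}\Big\},\qquad c:=\frac{\delta^2e^{-\beta T}}{16},\qquad\varepsilon_0:=\frac c{2C_1},
\end{equation}
and define $A:\mV\times\mV\to\mV\times\mV$ by
\begin{equation}\label{A}
A(u):=\Big(\big(Q(u)-p\big)+\delta e^{-\beta t}\big(v-G(u)\big),\ \ \big(v-G(u)\big)-\delta^2e^{\beta t}\big(Q(u)-p\big)\Big).
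\end{equation}
Since $\delta\le1$, this map is Lipschitz with a constant $K$ depending only on $T$ and $L$.

\begin{lem}\label{strong}
If $\varepsilon\le\varepsilon_0$, then $\langle\Delta A,\Delta u\rangle\ge c\|\Delta u\|^2$ for all $u,\bar u\in\mV\times\mV$.
\end{lem}

\begin{proof}
The two terms $\pm\langle\Delta v,\Delta p\rangle$ cancel, so
$$\langle\Delta A,\Delta u\rangle=\langle\Delta Q,\Delta v\rangle-\langle\Delta G,\Delta p\rangle
+\delta\langle\Delta v-\Delta G,\Delta v\rangle_-+\delta^2\langle\Delta p-\Delta Q,\Delta p\rangle_+ .$$
In any inner product space, $\langle a-a',a\rangle\ge\frac12(\|a\|^2-\|a'\|^2)$. We apply this to the last two terms, and then use Lemma \ref{est} and \eqref{const}:
\begin{align*}
\langle\Delta A,\Delta u\rangle
&\ge\Big(\mu-\frac{3L^2\delta}2\Big)R^2+\Big(\frac\delta4-\frac{C_1\delta^2}2\Big)\|\Delta v\|_-^2+\frac{\delta^2}4\|\Delta p\|_+^2-2C_1\varepsilon\|\Delta u\|^2\\
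&\ge\frac\delta8\|\Delta v\|_-^2+\frac{\delta^2}4\|\Delta p\|_+^2-c\|\Delta u\|^2\ \ge\ c\|\Delta u\|^2.\qedhere
\end{align*}
\end{proof}

We can now prove the main result. By Remark \ref{r1}, it contains Theorem 4.3 of \cite{Wu}.

\begin{thm}\label{main}
Let Assumption 1 hold with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is given by \eqref{const} and depends only on $T$, $L$ and $\mu$. Then System \eqref{pi} has exactly one solution in $\mM$.
\end{thm}

\begin{proof}
By Lemmas \ref{strong} and \ref{zar}, the map $A$ has exactly one zero. Formula \eqref{A} applies to the pair $(Q(u)-p,\,v-G(u))$ a $2\times2$ matrix of determinant $1+\delta^3$. Hence there is exactly one $u=(v,p)$ with
\begin{equation}\label{fix}
v=G(u),\qquad p=Q(u).
\end{equation}

The second equation says that $y$ has a continuous version with $y(0)=y_0$ and that $(y,z)$ solves the backward equation of \eqref{pi}, including its terminal condition. The first then says that $x^v$ solves the forward equation, including its initial condition. Both $x^v$ and $y$ have square integrable suprema, so $(x^v,y,z)\in\mM$ solves \eqref{pi}.

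Conversely, let $W\in\mM$ solve \eqref{pi}. Put
$$v:=(x(0),b(\cdot,N,W),\sigma(\cdot,N,W)),\qquad p:=(y(0),y,z).$$
These belong to $\mV$, because $\sF_0$ is trivial and $\aleph(\cdot,N,W)\in L^2_\mF$ by (i), (ii) and \eqref{dN}. Then $x=x^v$, and $u=(v,p)$ satisfies \eqref{fix} by the definitions of $G$ and $\Lambda$. Since $u$ determines $W$, the solution is unique.
\end{proof}

\section{Application to stability and approximation}

Stability estimates are an input to the method of continuation. Here they come afterwards.

\begin{thm}\label{stab}
Under the assumptions of Theorem \ref{main}, let $W$ be the solution of \eqref{pi}. Let $\tilde W\in\mM$ solve \eqref{pi} with $(\Psi,\Phi,\aleph)$ replaced by $(\Psi+\xi,\Phi+\zeta,\aleph+\gamma)$, where $\xi\in\mR^{2n}$, $\zeta\in L^2_{\sF_T}$ and $\gamma=(\gamma^f,\gamma^b,\gamma^\sigma)\in L^2_\mF$. Then
$$\|W-\tilde W\|_\mM^2\le C'\Big(|\xi|^2+\mE|\zeta|^2+\mE\int_0^T|\gamma|^2\dif t\Big),$$
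where $C'$ depends only on $T$, $L$ and $\mu$.
\end{thm}

\begin{proof}
Denote the bracket by $\rho^2$. Let $u$ be the zero of $A$. Let $\tilde v$ consist of the initial value, drift and diffusion of $\tilde x$, and put $\tilde p=(\tilde y(0),\tilde y,\tilde z)$ and $\tilde u=(\tilde v,\tilde p)$. Then
$$\tilde v-G(\tilde u)=(\xi,\gamma^b,\gamma^\sigma),\qquad\tilde p-Q(\tilde u)=\Lambda(\zeta,\gamma^f).$$
Lemma \ref{strong} and \eqref{bw} give $c\|u-\tilde u\|\le\|A(\tilde u)\|\le C\rho$. With $\Delta$ denoting differences between $u$ and $\tilde u$, we have $\Delta x=x^{\Delta v}$ and $\Delta y=x^w$, where $w=(\Delta y_0,\Delta f-\gamma^f,\Delta z)$. Doob's inequality, (ii) and \eqref{crude} now give $\|W-\tilde W\|_\mM\le C(\|\Delta u\|+\rho)$.
\end{proof}

\begin{rem}
The choice $\tilde W=0$, $\xi=-\Psi(0)$, $\zeta=-\Phi(0)$, $\gamma=-\aleph(\cdot,N^0,0)$ bounds the solution in terms of the data. Also, by Lemma \ref{zar}, the iteration $u^{k+1}=u^k-cK^{-2}A(u^k)$ satisfies
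$$\|u^k-u\|\le(1-c^2/K^2)^{k/2}\|u^0-u\|$$
for every starting point. Each step needs only integrals, conditional expectations and one martingale representation. The constants are crude, and we make no claim of numerical efficiency.
\end{rem}

\section{Appendix}

The following lemma is due to Zarantonello \cite{Zar}. We include its proof.

\begin{lem}\label{zar}
Let $A$ map a real Hilbert space into itself, with $\|\Delta A\|\le K\|\Delta u\|$ and $\langle\Delta A,\Delta u\rangle\ge c\|\Delta u\|^2$ for some $K\ge c>0$. Then $u\mapsto u-cK^{-2}A(u)$ is a contraction with ratio $(1-c^2/K^2)^{1/2}$, and $A$ has exactly one zero.
\end{lem}

\begin{proof}
With $\lambda=c/K^2$,
$$\|\Delta u-\lambda\Delta A\|^2\le(1-2\lambda c+\lambda^2K^2)\|\Delta u\|^2=(1-c^2/K^2)\|\Delta u\|^2 .$$
The fixed points of this map are the zeros of $A$, so Banach's theorem applies.
\end{proof}

\end{document}
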